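\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Quality-of-Service on Long Wireless Routes:\\ Delay Laws Uniform in Load and Hop Count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a flow that crosses $H$ hops of a wireless network with half-duplex relays, at a rate $\epsilon$ below capacity. Link rates are i.i.d., light tailed, and zero with positive probability. Diffusion approximations describe such a system when $H$ is fixed and $\epsilon\to0$. For a line network, we find the order of the least end-to-end mean delay for all $H$ and $\epsilon$ together. It is $1/\epsilon+H\log(1+1/\epsilon)$ when the rates are integers, and $1/\epsilon+H/\sqrt\epsilon$ when the nonzero rates have a bounded density. A tandem of non-interfering links has delay of order $H/\epsilon$. For integer rates and $H\to\infty$, the Brownian formula for a single queue gives the optimal backlog if and only if $\epsilon H\log H\to0$. The upper bound extends to many flows on any conflict graph of bounded degree, with a factor $\log^2(2/\epsilon)$ on the per-hop term. There, a flow pays $1/\epsilon$ once for each part of its route on which neighbouring links can trade service.
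\end{abstract}

\section{Introduction and Literature Review}
In a multihop wireless network, data reaches its destination through a chain of relays. The channels fade, and a relay cannot send and receive at the same time. Before such a network promises a mean delay to a flow, one must know which delays are possible. The two main parameters are the number of hops $H$ and the distance $\epsilon$ of the load from capacity.

The dependence on $\epsilon$ is the subject of heavy traffic theory. Backpressure is throughput optimal \cite{TE}. When there is a single pooled bottleneck, it also minimises the workload in the heavy traffic limit \cite{StolyarSSC,DaiLin,ES}. Krishnan and Sharma \cite{KS} apply this theory to Quality-of-Service (QoS) in multihop networks with fading. They weight backpressure by mean delay targets, and estimate the end-to-end backlog by the mean of a one dimensional reflected Brownian motion. In all these results the network is fixed while $\epsilon\to0$. They do not say for how long a route the estimate can be trusted, or what replaces it on longer routes.

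The dependence on $H$ has been studied separately. A tandem of independent Bernoulli links has mean delay of order $H/\epsilon$ \cite{HsuBurke}. Delays linear in $H$ are obtained under interference in \cite{JS,HLW}, for a fraction of the capacity region, and for cascades of fading channels in \cite{ALB}. Hard deadlines for deterministic traffic on fixed channels are treated in \cite{JM}. Backpressure can hold a backlog of order $H^2$ on a wired tandem \cite{BSS,StolyarTandem}. We know of no published bound for fading routes that holds up to capacity and improves on the product $H/\epsilon$ uniformly in $H$.

We show that the half-duplex constraint allows this product to be avoided. When the two links of a relay are about equally good, the relay can choose whether to send or to receive. This moves service from one link to the next at little cost. However, it also changes the backlog of both neighbouring relays, so the choices have to be coordinated over all distances along the route.

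Our results assume i.i.d.\ light tailed link rates with a positive outage probability. They are as follows.
\begin{itemize}
\item We determine the least mean delay of a line up to constants independent of $H$ and $\epsilon$. The term $1/\epsilon$ appears once. Each hop adds $\log(1+1/\epsilon)$ for integer rates, and $1/\sqrt\epsilon$ for continuous rates.
\item For integer rates, we find exactly when the Brownian formula gives the optimal backlog of a long line: $\epsilon H\log H$ must tend to zero. If the rates are also bounded, backpressure has delay at least of order $H^2$ near capacity.
\item For any conflict graph of bounded degree, we bound the delays of all flows at once, with constants independent of the size of the network. The term $1/\epsilon$ appears once for each \emph{pooled run} of a route.
\end{itemize}
Our policies are centralised and use the channel law.

Several ingredients are known. Adaptive link selection at one relay is studied in \cite{ZSP}. The square root and logarithmic orders occur in the power-delay tradeoffs of Berry and Gallager \cite{BG} and Neely \cite{Neely}, and logarithmic safety stocks occur in \cite{BW}, all for systems of fixed size. The idea of pushing every Haar coefficient of an imbalance towards zero is taken from the work of Dwivedi, Feldheim, Gurel-Gurevich and Ramdas on online discrepancy \cite{DFGR}. We also use the path formula for tandem queues (see \cite{GW}) and exponential drift bounds in the manner of \cite{Hajek}.

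Section II gives the model and Section III states the results. Section IV constructs the policy and proves the network bound. Section V proves the upper bounds for the line, and Section VI the lower bounds. Section VII has examples. One construction, needed very close to capacity, is in the Appendix.

\section{System Model and Control Policies}
The network is a finite set $\mathcal E$ of links, with a conflict graph of maximum degree at most $\Delta$. In the terms of \cite{KS}, two links conflict if they share an interference set. In slot $t\in\{1,2,\dots\}$, link $e$ can carry $R_e(t)$ units of data. These rates are i.i.d.\ across links and slots, with the law of a variable $R\ge0$ such that
\begin{align*}
\pi:=\Prob[R>0]\in(0,1),\quad \E e^{sR}<\infty\text{ for some }s>0.
\end{align*}
We study two regimes, marked by an index $\iota$.
\begin{itemize}
\item[(D)] $R$ is integer valued. Put $\iota=0$ and $g(x)=\log(1+1/x)$.
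\item[(C)] Given $R>0$, $R$ has a bounded density. Put $\iota=1$ and $g(x)=\min(x^{-1/2},x^{-1})$.
\end{itemize}

Flow $f$ has a fixed route of $H_f$ distinct links, on which consecutive links conflict. Its arrivals $A^f(t)\ge0$ are i.i.d., independent of the channels and of the other flows, with mean $\lambda^f$ and variance $\sigma_f^2$. We fix $\kappa\ge1$ and assume throughout that
\begin{align*}
\lambda^f\ge1/\kappa,\qquad 1/\kappa\le\sigma_f^2\le\kappa .
\end{align*}
The load $\lambda_e$ of a link is the sum of $\lambda^f$ over the flows using it.

In each slot a \emph{policy} offers services $S_e^f(t)\ge0$. The totals $S_e=\sum_fS_e^f$ must satisfy $S_e\le R_e$, and $S_eS_{e'}=0$ for conflicting links. The policy may use the past, the current rates and arrivals, and randomisation. When we discuss one flow, we drop the index $f$ and number its links $1,\dots,H$. Its queues start empty and evolve as
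\begin{align}
d_e(t)&=\min\{S_e(t),\,Q_e(t-1)+d_{e-1}(t)\},\nonumber\\
Q_e(t)&=Q_e(t-1)+d_{e-1}(t)-d_e(t),\label{queue}
\end{align}
where $d_0=A$ and $d_e$ is the amount sent on link $e$. Since consecutive links conflict, data moves at most one hop per slot. The backlog of the flow is $N(t)=\sum_eQ_e(t)$. Its mean delay is defined through Little's law,
\begin{align*}
\overline N=\limsup_{n\to\infty}\frac1n\sum_{t\le n}\E N(t),\qquad D=\overline N/\lambda .
\end{align*}

A \emph{rule} is a possibly randomised map from the rates of one slot to a feasible service vector. The mean vectors $(\E S_e)_e$ of all rules form a compact convex set $\mathcal R$. Its support function at a vector of weights $p\ge0$ is
\begin{align*}
\Phi(p)=\E\max_S\langle p,S\rangle .
\end{align*}
A \emph{cluster} is a connected component, in the conflict graph, of the links with positive rate. Under a \emph{cluster rule}, the services in a cluster depend only on the cluster, its rates, and independent random variables attached to its links. Any rule can be made a cluster rule with the same mean. For this, draw the services in each cluster independently, from their conditional law given that this set is a cluster and given its rates.

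\begin{dfn}
The \emph{line} has one flow and links $1,\dots,H$, with $H\ge2$, of which only consecutive ones conflict. Its capacity is
\begin{align}
\lambda^*_H=\max_{r\in\mathcal R}\min_er_e=\min_{p\ge0,\,p\ne0}\frac{\Phi(p)}{\sum_ep_e}.\label{cap}
\end{align}
We put $\epsilon=\lambda^*_H-\lambda$, and write $D^*$ for the infimum of $D$ over all policies.
\end{dfn}
The second equality in (\ref{cap}) is the minimax theorem.

\subsection{Notational Convention}
The letters $c$, $C$ and $H_0$ denote positive constants that depend only on the law of $R$, on $\Delta$ and on $\kappa$. They may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$. For a quantity $Y(t)$ defined per slot, $Y(s,t)=\sum_{s<r\le t}Y(r)$. The history up to the end of slot $t$ is $\F_t$. Table \ref{symbols} collects the symbols used in the construction.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
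\hline
$p_e$ & Weight of link $e$\\ \hline
$v_j$ & Weighted service moved from link $j$ to link $j+1$\\ \hline
$\mu$, $a$ & Base service rate, and largest allowed $|v_j|$\\ \hline
$B$, $\ell$, $h_B$ & A block of links, its level, its Haar function\\ \hline
$X_B$, $u_B$, $\zeta_B$, $J_B$ & Counter, push, noise and loss of block $B$\\ \hline
$\delta$ & Service rate set aside to pay for losses\\ \hline
\end{tabular}
\caption{List of Symbols}
\label{symbols}
\end{table}

\section{Two Delay Laws}
\subsection{A Single Route}
Our main result gives the order of the best mean delay that can be guaranteed on a line.
\begin{thm}\label{main}
In each of the regimes (D) and (C), for every line and every $\epsilon>0$,
\begin{align*}
D^*\asymp\frac1\epsilon+Hg(\epsilon).
\end{align*}
\end{thm}
A reflected Brownian motion with drift $-\epsilon$ and variance $\sigma^2$ has stationary mean $\sigma^2/(2\epsilon)$. This is the heavy traffic backlog of one queue served at the constant rate $\lambda^*_H$. The next result says when a whole route can perform like that queue.
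\begin{thm}\label{brown}
Consider a sequence of lines with $H\to\infty$, the law of $R$ and $\kappa$ being fixed. In regime (D),
\begin{align*}
\frac{\lambda D^*}{\sigma^2/(2\epsilon)}\to1\quad\text{if and only if}\quad\epsilon H\log H\to0 .
\end{align*}
In regime (C), this ratio can tend to $1$ only if $\epsilon H^2\to0$.
\end{thm}
For one flow, the policy of \cite{KS} is backpressure, and it leaves a link idle unless its backlog differential is positive. No such policy attains the order in Theorem \ref{main}.
\begin{thm}\label{bp}
Let $R$ be bounded and integer valued. Suppose a policy on the line serves a link $e\ge2$ in slot $t$ only if $Q_e(t-1)>Q_{e+1}(t-1)$, where $Q_{H+1}=0$. If $\epsilon+1/H\le c$, then $D\ge cH^2g(\epsilon+1/H)$.
\end{thm}

\subsection{General Networks}
In a general network a route may cross several unrelated bottlenecks. We count them as follows.
\begin{dfn}
Fix a rule $S$ and weights $p\ge0$. A run of consecutive links of a route is \emph{pooled} if it is a single link, or if the following holds. Its weights are positive and within a factor $\kappa$ of each other, and any two consecutive links $e,e'$ in it, taken in either order, satisfy
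\begin{align}
\E[S_e\one_{\Gamma(s)}]\ge s^\iota/\kappa,\qquad0<s\le1.\label{tie}
\end{align}
Here $\Gamma(s)$ is the event that $\{e,e'\}$ is a cluster and $p_{e'}R_{e'}\ge(1-s)p_eR_e$.
\end{dfn}
Condition (\ref{tie}) says that the rule sometimes serves $e$ when $e'$ would have been almost as good. The natural choice of $p$ is a normal vector to $\mathcal R$; see Section VII.
\begin{thm}\label{network}
Assume (D) or (C), and let $0<\epsilon\le1$. Fix weights, and a rule with $\E S_e\ge\lambda_e+\epsilon$ on every link in use. Suppose the route of each flow $f$ is split into $m_f$ pooled runs. Then one policy achieves, for all flows,
\begin{align*}
D^f\le C\Big(\frac{m_f}{\epsilon}+H_f\,g(\epsilon)\log^2\frac2\epsilon\Big).
\end{align*}
If $\pi(\Delta-1)<1$, the factor $\log^2(2/\epsilon)$ can be omitted.
\end{thm}

\section{Synchronising the Links of a Route}
The policy keeps the cumulative services of the links of a route close to each other. We first show how service is moved between links. Fix a flow, and rescale the weights on each of its runs so that they lie in $[1/\kappa,1]$. A \emph{current} is a vector $v=(v_0,\dots,v_H)$ with $v_j=0$ unless links $j$ and $j+1$ lie in the same run.

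\begin{lem}\label{exchange}
Fix a rule for which the runs are pooled. Give the service of each link $e$, independently, to flow $f$ with probability $\lambda^f/\lambda_e$. Let $\mu$ be the least mean service that a flow then receives on its route. There is a constant $a\in(0,1]$ such that, for any current with $|v_j|\le a$, the rule can be changed to give this flow
\begin{align}
\E S_e\ge\mu+\frac{v_{e-1}-v_e}{p_e}-\iota\,\frac{v_{e-1}^2+v_e^2}{a}.\label{exch}
\end{align}
The change does not affect other flows, and it preserves cluster rules.
\end{lem}
\begin{proof}
Let $v_j>0$, $e=j$ and $e'=j+1$. For $v_j<0$, interchange $e$ and $e'$ and use $|v_j|$. Consider the part of $\Gamma(s)$ on which link $e$ serves our flow. By (\ref{tie}) and $\lambda_e\le C\lambda^f$ (we only use loads with $\lambda_e\le\E R$), the mean weighted service on this event is at least $a_1s^\iota$, for a constant $a_1\le1$. In regime (D) the bound $a_1$ also holds at $s=0$, by dominated convergence.

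Take $s=\iota v_j/a_1$. On this event, with a suitable probability, switch off $e$ and give the full rate of $e'$ to the flow. Choose the probability so that $p_e\E S_e$ falls by exactly $v_j$. Then $p_{e'}\E S_{e'}$ rises by at least $(1-s)v_j=v_j-\iota v_j^2/a_1$. The switch stays inside one cluster, so all switches can be made together. Now take $a=a_1/\kappa$.
\end{proof}

The services fluctuate about their means. We say that an adapted sequence $\zeta(t)$ is a \emph{noise of size} $\tau\in(0,1]$ if
\begin{align}
\E[\zeta(t)|\F_{t-1}]=0,\quad\E[\zeta(t)^2e^{c_0|\zeta(t)|}|\F_{t-1}]\le C_0\tau,\label{noise}
\end{align}
where the constants $c_0,C_0$ are fixed by the next lemma. We speak of the \emph{local case} when $\pi(\Delta-1)<1$ and only cluster rules are used. For the line, $\pi(\Delta-1)=\pi<1$.

\begin{lem}\label{noiselem}
Suppose the rule used in slot $t$ is chosen from $\F_{t-1}$, and put $\xi_e(t)=S_e(t)-\E[S_e(t)|\F_{t-1}]$. Consider $p$-weighted averages of $\xi_e$ over sets of at least $\ell/4$ links, where $\ell\ge1$. Each has conditional variance at most $C$, and the difference of two of them is a noise of size $1$. In the local case the variance is at most $C/\ell$, and the difference is a noise of size $\ell^{-1/2}$.
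\end{lem}
\begin{proof}
We condition on $\F_{t-1}$. Since $|\xi_e|\le R_e+\E R$, Jensen's inequality gives $\E e^{3c_0|\zeta|}\le C$ for small $c_0$, where $\zeta$ is an average or a difference of two. By Cauchy-Schwarz, $\E[\zeta^2e^{c_0|\zeta|}]\le C(\E\zeta^2)^{1/2}$. It remains to show that, in the local case, $\sum_{e\in B}p_eS_e$ has variance at most $C|B|$.

Let $K_i$ be the cluster that would contain link $i$ if $R_i$ were positive. Its size is dominated by that of a subcritical branching process with bounded offspring, so $\E|K_i|^2\le C$. Resampling the variables of link $i$ changes services only in $K_i$. Given which links have positive rate, the rates have bounded second moments. The Efron-Stein inequality \cite{BLM} bounds the variance by half the sum over $i$ of the mean square changes. This is at most
\begin{align*}
C\sum_i\E\big[|K_i|\,|K_i\cap B|\big]=C\sum_{e\in B}\E|K_e|^2\le C|B|.
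\end{align*}
The equality holds because, multiplied by $\pi$, both sums equal the mean of $\sum_K|K|^2|K\cap B|$ over the clusters $K$.
\end{proof}

Next we control one imbalance. Given a noise $\zeta$, a range $b$ and a feedback function $u$, define a \emph{counter} by $X(0)=0$ and
\begin{align*}
Y(t)&=X(t-1)+u(X(t-1))+\zeta(t),\\
X(t)&=\text{the point of }[-b,b]\text{ nearest to }Y(t).
\end{align*}
For a speed $\alpha\ge\sup|u|$, its \emph{loss} in slot $t$ is
\begin{align*}
J(t)=|Y(t)-X(t)|+\iota\,u(X(t-1))^2/\alpha ,
\end{align*}
where $0/0=0$.

\begin{lem}\label{counter}
Let $\zeta$ be a noise of size $\tau$, and let $0\le\alpha\le\tau$ and $\delta>0$. There are $b,\theta>0$ and $u$ with $|u|\le\alpha$, depending only on these parameters, such that
\begin{align}
\E[e^{\theta J(s,t)}|\F_s]&\le e^{\theta b+\theta\delta(t-s)/2},\quad s\le t,\label{mgf}\\
b+1/\theta&\le C+C\tau\,g(\delta/\alpha)/\alpha.\label{range}
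\end{align}
For $\alpha=0$, read $g(\delta/\alpha)/\alpha$ as $1/\delta$.
\end{lem}
\begin{proof}
We may assume $\delta\le\tau$. Otherwise we replace $\delta$ by $\tau$, and the construction gives $b+1/\theta\le C$. Put
\begin{align*}
\bar\alpha=\max(\alpha,\delta),\quad\theta=c_1\bar\alpha/\tau,\quad\omega=(\delta/\bar\alpha)^{1/(1+\iota)},
\end{align*}
with $c_1$ small. Solve $k'=\theta k^{1+\iota}$, $k(0)=\omega$, up to the point $b$ where $k(b)=1+\omega$. Integration gives $b\le g(\delta/\bar\alpha)/\theta$, and (\ref{range}) follows. Extend $k$ as a constant beyond $b$, and then as an even function. Let
\begin{align*}
\psi(x)=\int_0^{|x|}(k(y)-\omega)\,dy,\qquad F=e^{\theta\psi}.
\end{align*}
Then $|\psi'|=k-\omega\le1$, with equality outside $[-b,b]$. Also $k\le2$, $\log k$ is $2\theta$-Lipschitz, and $F''\le3\theta^2k^{1+\iota}F$ almost everywhere. Hence
\begin{align*}
F''(x+y)\le3\theta^2k(x)^{1+\iota}F(x)e^{5\theta|y|}.
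\end{align*}
For $|u|\le\alpha$, (\ref{noise}) bounds the conditional mean of $(u+\zeta)^2e^{5\theta|u+\zeta|}$ by $C\tau$. Write $x=X(t-1)$. Since $\psi(Y(t))=\psi(X(t))+|Y(t)-X(t)|$, Taylor's formula gives, for small $c_1$,
\begin{align*}
&\E\big[e^{\theta(\psi(X(t))+J(t))}\big|\F_{t-1}\big]\le e^{\theta(\psi(x)+z)},\\
&z=\psi'(x)u+\iota u^2/\alpha+\bar\alpha k(x)^{1+\iota}/10 .
\end{align*}
If $\alpha\le\delta$, take $u=0$, so that $z\le4\delta/10$. If $\alpha>\delta$ and $\iota=0$, take $u=-\alpha\operatorname{sgn}x$, so that $z\le\alpha\omega/10=\delta/10$. If $\alpha>\delta$ and $\iota=1$, take $u=-\alpha\psi'(x)/2$, so that
\begin{align*}
z\le-\alpha\psi'^2/4+\alpha(\psi'^2+\omega^2)/5\le\delta/5 .
\end{align*}
Thus $\exp\theta(\psi(X(t))+J(0,t)-\delta t/2)$ is a supermartingale. Since $0\le\psi\le b$ on $[-b,b]$, (\ref{mgf}) follows.
\end{proof}

The losses of many counters have to be added along a path. The next lemma does this with no independence assumption and no logarithmic factor.

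\begin{lem}\label{paths}
Let $J_1,\dots,J_n\ge0$ be adapted and satisfy (\ref{mgf}). Put
\begin{align*}
\Lambda(t)=\max_{0\le s_0\le\dots\le s_n=t}\Big[\sum_iJ_i(s_{i-1},s_i)-\delta(t-s_0)\Big].
\end{align*}
Then $\E\Lambda(t)\le n(b+1/\theta)$.
\end{lem}
\begin{proof}
Let $\gamma=\theta\delta/2$, $U_0(t)=e^{2\gamma t}$ and $U_i(t)=\max_{s\le t}U_{i-1}(s)e^{\theta J_i(s,t)}$. Then $U_n(t)=e^{\theta\Lambda(t)+2\gamma t}$. Each $U_i$ is nondecreasing, while $J_i(s,t)$ is nonincreasing in $s$. So, with $U_{i-1}(-1)=0$,
\begin{align*}
U_i(t)\le\sum_{s=0}^t\big(U_{i-1}(s)-U_{i-1}(s-1)\big)e^{\theta J_i(s,t)}.
\end{align*}
Suppose $\E U_{i-1}(s)\le Me^{2\gamma s}$ for all $s$. Apply (\ref{mgf}) to each term and sum by parts. This gives
\begin{align*}
\E U_i(t)&\le e^{\theta b}Me^{2\gamma t}\Big(1+(1-e^{-\gamma})\sum_{k\ge1}e^{-\gamma k}\Big)\\
&\le2e^{\theta b}Me^{2\gamma t}.
\end{align*}
By induction $\E e^{\theta\Lambda(t)}\le(2e^{\theta b})^n$. Now use Jensen's inequality.
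\end{proof}

We can now build the policy.

\begin{lem}\label{sync}
Consider a route with $m$ runs. Suppose that, for some $a\le1$, every current with $|v_j|\le a$ is realised by a rule satisfying (\ref{exch}). Let $0<\delta\le a$, $x=\delta/a$ and $\mu-\delta>\lambda$. Then the currents can be chosen from the past so that
\begin{align*}
\overline N\le\frac{\sigma^2+C}{2(\mu-\delta-\lambda)}+\frac{C(m-1)}{\delta}+\frac{CH}{a}\,g(x)\log^2\frac2x .
\end{align*}
Here $C$ does not depend on $a$. In the local case the factor $\log^2(2/x)$ can be omitted.
\end{lem}
\begin{proof}
\emph{Blocks.} Split the route into two intervals with nearly equal numbers of runs, and repeat until single runs remain. Then halve each run in the same way until single links remain. An interval $B$ that gets split is a \emph{block}, with halves $B^-$ and $B^+$. It is \emph{inner} if it lies in one run, and \emph{outer} otherwise. An inner block has \emph{level} $\ell\in\{2,4,8,\dots\}$ if its number of links is in $(\ell/2,\ell]$. The level of an outer block is defined in the same way from its number of runs. Blocks of one kind and one level are disjoint. There are at most $2H/\ell$ inner and $2m/\ell$ outer blocks of level $\ell$. Each half of an inner block has at least $\ell/4$ links.

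Write $p(B)=\sum_{e\in B}p_e$. Let $h_B$ equal $p(B^+)/p(B)$ on $B^-$, $-p(B^-)/p(B)$ on $B^+$, and zero elsewhere. Let $\zeta_B$ be the weighted average of $\xi$ over $B^-$ minus that over $B^+$, and $\bar\xi$ the weighted average over the route. Telescoping gives
\begin{align}
\xi_e=\bar\xi+\sum_Bh_B(e)\zeta_B .\label{haar}
\end{align}

\emph{The policy.} Each block has a counter from Lemma \ref{counter}, driven by $\zeta_B$. An outer block uses size $1$, speed $0$, and $\delta/(5\sqrt\ell)$ in place of $\delta$. An inner block uses the size $\tau_\ell$ from Lemma \ref{noiselem}, the speed
\begin{align*}
\alpha_\ell=\frac{aw_\ell}{2\ell^{1+\iota}},
\end{align*}
and $\delta w_\ell$ in place of $\delta$. The numbers $w_\ell>0$ satisfy $\sum_\ell w_\ell\le1/2$ and are chosen below. The shares of $\delta$ given to all levels add up to at most $\delta$.

Let $u_B$ be the push of block $B$ in the present slot. We use the current
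\begin{align}
v_j=-\sum_Bu_B\sum_{e\le j}p_eh_B(e).\label{current}
\end{align}
Only inner blocks containing both $j$ and $j+1$ contribute, each at most $\ell|u_B|$ in modulus. Hence $|v_j|\le a$. When $\iota=1$, Cauchy-Schwarz gives
\begin{align*}
\frac{v_{e-1}^2+v_e^2}{a}\le\frac2a\sum_{B\ni e}\frac{\ell^2u_B^2}{w_\ell}=\sum_{B\ni e}\frac{u_B^2}{\alpha_\ell},
\end{align*}
the sums being over inner blocks. From (\ref{exch}), (\ref{haar}) and $|h_B|\le1$ we get
\begin{align}
S_e(t)\ge{}&\mu+\bar\xi(t)-\sum_{B\ni e}J_B(t)\nonumber\\
&+\sum_Bh_B(e)\big(X_B(t)-X_B(t-1)\big).\label{service}
\end{align}

\emph{The backlog.} By (\ref{queue}), $d_e(0,t)=\min_{s\le t}[d_{e-1}(0,s)+S_e(s,t)]$. Iterating,
\begin{align}
N(t)=\max_{0\le s_0\le\dots\le s_H=t}\Big[A(s_0,t)-\sum_eS_e(s_{e-1},s_e)\Big].\label{lpp}
\end{align}
Insert (\ref{service}). A path $(s_e)$ spends one time interval in $B^-$ and the next in $B^+$. The two values of $|h_B|$ add up to $1$, so the terms with $X_B$ contribute at most $2b_B$. The losses of one level, less its share of $\delta(t-s_0)$, are at most the variable $\Lambda$ of Lemma \ref{paths} for that level. Here we use $J_B\ge0$ to extend the time intervals across gaps between blocks. Therefore
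\begin{align}
\E N(t)\le\E W(t)+\sum_B(3b_B+1/\theta_B),\label{total}
\end{align}
where
\begin{align*}
W(t)=\max_{s\le t}\big[A(s,t)-\bar\xi(s,t)-(\mu-\delta)(t-s)\big].
\end{align*}
We have $W(t)=(W(t-1)+A(t)-\bar\xi(t)-\mu+\delta)^+$. Square this, take means and sum over $t$. The time average of $\E W$ is at most
\begin{align}
\frac{\sigma^2+\sup_t\E\bar\xi(t)^2}{2(\mu-\delta-\lambda)}+C.\label{lindley}
\end{align}

\emph{The sum over blocks.} There are no outer blocks if $m=1$. Otherwise, by (\ref{range}), they contribute at most $C\sum_\ell(m/\ell)\sqrt\ell/\delta\le Cm/\delta$ to (\ref{total}). The inner blocks contribute at most
\begin{align}
&CH+\frac{CH}{a}\sum_\ell\frac{\tau_\ell}{w_\ell}\,\ell^\iota g(2\ell^{1+\iota}x)\nonumber\\
&\quad\le CH+\frac{CH}{a}\sum_\ell\frac{\tau_\ell}{w_\ell}\min\Big(g(x),\frac1{\ell x}\Big).\label{levels}
\end{align}
In the local case $\tau_\ell=\ell^{-1/2}$. With $w_\ell=c\ell^{-1/4}$ the last sum is at most $Cg(x)$. In general $\tau_\ell=1$. We then take $w_\ell=c/\log(2/x)$ for $\ell\le x^{-2}$, and $w_\ell=c\ell^{-1/2}$ for larger $\ell$. The first range gives at most $Cg(x)\log^2(2/x)$, and the second at most $C$.
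\end{proof}

\begin{proof}[Proof of Theorem \ref{network}]
Make the given rule a cluster rule. This changes neither its mean nor the left side of (\ref{tie}). In Lemma \ref{exchange}, flow $f$ has $\mu\ge\lambda^f+c\epsilon$. The law of the service offered to a flow depends only on its own current. So we may apply Lemma \ref{sync} to all flows at once, with $\delta$ a small multiple of $\epsilon$.
\end{proof}

\section{Capacity and Upper Bounds for the Line}
The rule that attains $\lambda^*_H$ is not explicit, and we do not know that it pools the line. We mix it with a rule that does, and bound the loss in rate.

Extend the line to all $e\in\mathbb Z$ by links whose rates the scheduler simulates. Let $K^j$ be the cluster with left end $j$, taken to be empty if there is none. We write $k$ for the length of a cluster and $T$ for the sum of its rates. Both have finite moments of all orders. Let $\lambda^*_\infty$ be the mean of the largest total service in $K^0$. Any translation invariant cluster rule that maximises total service gives each link the mean service $\lambda^*_\infty$. In particular $\lambda^*_H\ge\lambda^*_\infty$. The \emph{base rule} is the one that breaks ties uniformly at random.

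In regime (D), among the service vectors of largest total in a cluster, let $S^+$ maximise and $S^-$ minimise $\sum_eeS_e$. Remaining ties are broken lexicographically. Put
\begin{align*}
\nu=\E\sum_{e\in K^0}e\,(S_e^+-S_e^-).
\end{align*}
In regime (C) we use a threshold $\rho_e$ for each link of positive weight. Here $p_e\rho_e$ is the largest weighted service that avoids link $e$, minus the largest that avoids $e-1$, $e$ and $e+1$. It does not depend on $R_e$, and
\begin{align}
0\le p_e\rho_e\le p_{e-1}R_{e-1}+p_{e+1}R_{e+1}.\label{thresh}
\end{align}
Almost surely, a maximiser of $\langle p,S\rangle$ serves $e$ exactly when $R_e>\rho_e$. A schedule that makes the opposite choice loses at least $p_e|R_e-\rho_e|$ in the cluster of $e$.

\begin{lem}\label{capacity}
For $H\ge H_0$ there is $p\in[0,1]^H$, with $p_e\ge1/5$ for $H/4\le e\le3H/4+1$, such that
\begin{align*}
\lambda^*_H\le\frac{\Phi(p)}{\sum_ep_e}\le
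\begin{cases}\lambda^*_\infty+\nu/H+CH^{-3/2}&\text{in (D)},\\ \lambda^*_\infty+CH^{-2}&\text{in (C)}.\end{cases}
\end{align*}
\end{lem}
\begin{proof}
We choose weights that vanish outside the route, and divide by their maximum at the end. Let $S^1$ be $S^+$ in regime (D), and the base rule in regime (C). On the cluster $K^j$, let $S^p$ be a full rate maximiser of $\langle p,S\rangle$, and put $G_j=\langle p,S^p-S^1\rangle$. Then
\begin{align*}
\Phi(p)-\lambda^*_\infty\sum_ep_e=\sum_j\E G_j .
\end{align*}
Let $o$ be the oscillation of $p$ on the cluster, and $y\ge0$ the total of $S^1$ minus the total of $S^p$. If $P$ is either the least or the largest weight on the cluster, then
\begin{align}
0\le G_j\le oT-Py.\label{gain}
\end{align}

\emph{Regime (D).} Take $w=\lceil\sqrt H\rceil$ and $p_e=\min(w,e,H+1-e)^+$. This is piecewise affine with four kinks, and $o\le k$. If $p$ is constant on the cluster, then $G_j=0$. Suppose $p$ has slope $\pm1$ on the cluster and exceeds $kT$ there. Since $y$ is an integer, (\ref{gain}) forces $y=0$. Then $G_j=0$ for slope $1$, and $G_j=\sum_ee(S_e^+-S_e^-)$ for slope $-1$. Such clusters contribute at most $\nu(w+1)$ in all.

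Every other cluster has $G_j\le kT$, and $j$ within $2kT$ of a kink. By translation invariance these contribute at most $C\E(kT)^2\le C$. Since $\sum_ep_e=w(H+1-w)$, the bound follows.

\emph{Regime (C).} Take $p_e=(\min(e,H+1-e)^+)^2$. Condition on the position and length of a cluster that meets the route. Let $P$ be its largest weight and $s=o/P$. Then $o\le2k\sqrt P$, so $os\le4k^2$. If $G_j>0$, then $S^p$ and $S^1$ differ at some link $e$. By (\ref{gain}), $|R_e-\rho_e|\le y\le sT$, where $\rho_e$ is the threshold for equal weights. Thus
\begin{align*}
G_j\le oT\sum_e\one\{|R_e-\rho_e|\le sT\}.
\end{align*}
Let $s\le1/2$ and $T'=T-R_e$. By (\ref{thresh}), $\rho_e\le T'$, so the event above implies $T\le4T'$. Integrate over $R_e$ first, using the bound on its density. The conditional mean of $G_j$ is at most $Ck^3os\le Ck^5$. If $s>1/2$, the same bound follows from $G_j\le2osT$. Hence $\sum_j\E G_j\le CH$, while $\sum_ep_e\asymp H^3$.
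\end{proof}

In regime (D), loads within $1/H$ of capacity need a finer construction. It is given in the Appendix, and yields the following.
\begin{lem}\label{near}
In regime (D), if $H\ge H_0$ and $0<\delta\le\min(\epsilon/2,1/H)$, then
\begin{align*}
\lambda D^*\le\frac{\sigma^2+C/H}{2(\epsilon-\delta)}+CH\log H+\frac{C}{\delta\log H}.
\end{align*}
\end{lem}

\begin{proof}[Proof of the upper bounds in Theorems \ref{main} and \ref{brown}]
With equal weights, the base rule makes the line one pooled run, after enlarging $\kappa$ by a constant. In regime (D) this holds because two rates are equal and positive with positive probability. In regime (C), fix an interval $[r_0,r_1]\subset(0,\infty)$ of positive probability, and cut it into at most $C/s$ pieces of length at most $sr_0$. By Cauchy-Schwarz, two rates fall in the same piece with probability at least $cs$. By symmetry this gives (\ref{tie}).

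Let $a_0$ be the constant of Lemma \ref{exchange} for the base rule. In each cluster, independently, use the base rule with probability $q$. Otherwise apply to its links on the route a cluster rule attaining $\lambda^*_H$. To realise a current $v$, use $v/q$ in the base rule. Then (\ref{exch}) holds with
\begin{align*}
a=qa_0,\qquad\mu=\lambda^*_H-q(\lambda^*_H-\lambda^*_\infty).
\end{align*}
By Lemma \ref{capacity}, $\lambda^*_H-\lambda^*_\infty\le CH^{-1-\iota}$ for all $H$. So $q=\min(1,c\epsilon H^{1+\iota})$ gives $\mu\ge\lambda+\epsilon/2$. Apply the local case of Lemma \ref{sync}, with $\delta$ a small multiple of $\epsilon$:
\begin{align*}
\overline N\le\frac C\epsilon+\frac{CH}{q}\,g(\epsilon/q).
\end{align*}
If $q=1$, this is the bound of Theorem \ref{main}. If $q<1$ in regime (C), the last term is at most $CH/\sqrt{q\epsilon}\le C/\epsilon$. If $q<1$ in regime (D), it is at most $C\epsilon^{-1}\log(1+H)$. This suffices when $H<H_0$, and also when $\epsilon\ge1/H$, since then $\epsilon\asymp1/H$. In the remaining case, use Lemma \ref{near} with $\delta=\epsilon/2$.

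Finally, let $H\to\infty$ and $\epsilon H\log H\to0$ in regime (D). Lemma \ref{near} with $\delta=\epsilon/\sqrt{\log H}$ gives $\lambda D^*\le(1+o(1))\sigma^2/(2\epsilon)$.
\end{proof}

\section{Lower Bounds}
Fix a policy with finite mean delays. There is a sequence of horizons at which the mean total backlog stays bounded. Pass to a subsequence along which all the time averages of means used below converge, and denote their limits by bars. Let $d_e$ and $Q_e$ be summed over flows. Then $\bar d_e=\lambda_e$, and $\sum_e\bar Q_e\le\sum_f\overline N^f$. If $e$ is not the first link of any route, then $d_e(t)\le Q_e(t-1)$, so
\begin{align}
\bar Q_e\ge\lambda_e.\label{trivial}
\end{align}
Given weights $p$, the \emph{waste} of a cluster is its largest weighted service minus the sum of $p_ed_e$ over its links. It is nonnegative, and the total waste has time average $\Phi(p)-\sum_ep_e\lambda_e$. We show that short queues cause waste.

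\begin{lem}\label{loglower}
In any network, let $\mathcal M$ be a set of links in use, with weights at least $1/5$, none of which is the first link of a route. If $\Phi(p)-\sum_ep_e\lambda_e\le x|\mathcal M|$ with $x>0$, then
\begin{align*}
\sum_{e\in\mathcal M}\bar Q_e\ge c|\mathcal M|\log(1+1/x).
\end{align*}
\end{lem}
\begin{proof}
Fix $r_0>0$ with $\pi_0:=\Prob[R\ge r_0](1-\pi)^\Delta>0$. For $e\in\mathcal M$ let $n=\lfloor2\bar Q_e/r_0\rfloor+2$. By Markov's inequality, the event $Q_e(t)\le(n-1)r_0$ has average probability at least $1/2$. Independently of it, with probability at least $\pi_0^n$, link $e$ is a cluster by itself and has rate at least $r_0$ in each of the next $n$ slots. Its queue receives nothing in those slots, so at least $p_er_0$ is wasted.

The average waste of the cluster $\{e\}$ is therefore at least $c\pi_0^n/n\ge ce^{-C\bar Q_e}$. Sum over $\mathcal M$ and use Jensen's inequality to get
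\begin{align}
\sum_{e\in\mathcal M}\bar Q_e\ge|\mathcal M|\,(c\log(1/x)-C).\label{jensen}
\end{align}
Combining this with (\ref{trivial}) gives the claim.
\end{proof}

For the rest of this section we consider the line. For $H\ge H_0$, put
\begin{align*}
\mathcal M=\{e:\lceil H/2\rceil<e\le3H/4\},\quad x=\epsilon+H^{-1-\iota}.
\end{align*}

\begin{lem}\label{perhop}
In both regimes, $\sum_{e\in\mathcal M}\bar Q_e\ge cHg(x)$.
\end{lem}
\begin{proof}
Use the weights of Lemma \ref{capacity}. Since $\lambda^*_\infty\le\lambda^*_H$, the average total waste is at most $CxH$. Regime (D) now follows from Lemma \ref{loglower}.

In regime (C), put $S_e^*=R_e\one\{R_e>\rho_e\}$ and $\chi_e=|d_e-S_e^*|$. If $R_e>0$, the waste of the cluster of $e$ is at least
\begin{align}
p_e\chi_e\min(1,|R_e-\rho_e|/R_e).\label{waste}
\end{align}
Indeed, it is at least $p_e(\max(R_e,\rho_e)-d_e)$ when $d_e>0$, and at least $p_e(R_e-\rho_e)^+$ when $d_e=0$. Each of these is at least (\ref{waste}).

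Share the waste of each cluster equally among its links, and let $L_e$ be the share of $e$, with $L_e=0$ if $R_e=0$. Let $k_e$ be the length of the cluster that would contain $e$ if $R_e$ were positive. For any $s>0$, (\ref{waste}) gives
\begin{align*}
\chi_e\le\frac{L_e}{p_es}+R_e\one\big\{\min(1,|R_e-\rho_e|/R_e)<sk_e\big\}.
\end{align*}
Condition on all rates other than $R_e$. If $sk_e>1/2$, the last term has mean at most $2sk_e\E R$. Otherwise the event implies $R_e\le2\rho_e$ and $|R_e-\rho_e|\le2sk_e\rho_e$, and the mean is at most $Csk_e\rho_e^2$. By (\ref{thresh}), $\bar\chi_e\le5\bar L_e/s+Cs$ for $H/2\le e\le3H/4$. With $s=\sqrt x$ we obtain
\begin{align}
\sum_{e\in\mathcal M}(\bar\chi_{e-1}+\bar\chi_e)\le CH\sqrt x.\label{errors}
\end{align}

The variables $Y(t)=S^*_{e-1}(t)-S_e^*(t)$ are i.i.d., with bounded fourth moment. Their variance is at least $c$, because $Y=0$ when both rates vanish and $Y=-R_e$ when $\{e\}$ is a cluster. For $Z=Y(t,t+n)$ we thus have $\E Z^2\ge cn$ and $\E Z^4\le C(\E Z^2)^2$. H\"older's inequality gives $\E|Z|\ge c\sqrt n$. By (\ref{queue}),
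\begin{align*}
|Z|\le Q_e(t)+Q_e(t+n)+(\chi_{e-1}+\chi_e)(t,t+n).
\end{align*}
Average over $t$, sum over $\mathcal M$ and use (\ref{errors}):
\begin{align*}
\sum_{e\in\mathcal M}\bar Q_e\ge H(c\sqrt n-Cn\sqrt x).
\end{align*}
If $x$ is small, take $n$ to be the integer part of a small multiple of $1/x$. Otherwise use (\ref{trivial}).
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{main} and \ref{brown}]
Let $p$ attain the minimum in (\ref{cap}), with $\sum_ep_e=1$. By convexity and symmetry we may take $p_e=p_{H+1-e}$. The workload
\begin{align*}
V(t)=\sum_ep_e\sum_{i\le e}Q_i(t)
\end{align*}
is nonnegative, and its increments are $A(t)-\langle p,d(t)\rangle$. Also $\langle p,d(t)\rangle\le\max_S\langle p,S\rangle$, which has mean $\lambda^*_H$ and is independent of the arrivals. Jensen's inequality, given the arrivals, yields
\begin{align*}
\E V(t)\ge\E\max_{s\le t}[A(s,t)-\lambda^*_H(t-s)].
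\end{align*}
The right side increases to the stationary mean of a queue with constant service $\lambda^*_H$. This mean is $(\sigma^2+\epsilon^2-\E I^2)/(2\epsilon)$, where the unused service $I$ has mean $\epsilon$ \cite[Sec.~X.2]{Asmussen}. Since $I\le\lambda^*_H$, we get $\bar V\ge\sigma^2/(2\epsilon)-C$. With $N\ge V$, (\ref{trivial}) and $g(\epsilon)\le1/\epsilon$, this proves Theorem \ref{main} for $H<H_0$.

For $H\ge H_0$, the symmetry of $p$ gives
\begin{align*}
N-V=\sum_iQ_i\sum_{e<i}p_e\ge\frac12\sum_{i\in\mathcal M}Q_i .
\end{align*}
By Lemma \ref{perhop}, and since $g(x)\ge c$, for large $H_0$ we have
\begin{align}
\overline N\ge\frac{\sigma^2}{2\epsilon}+cHg(\epsilon+H^{-1-\iota}).\label{additive}
\end{align}
If $\epsilon\ge H^{-1-\iota}$, then $g(x)\asymp g(\epsilon)$. Otherwise $Hg(\epsilon)\le1/\epsilon$ in regime (C), and $Hg(\epsilon)\le H\log(1+H)+1/\epsilon$ in regime (D). So (\ref{additive}) completes the proof of Theorem \ref{main}.

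By (\ref{additive}), the ratio in Theorem \ref{brown} is at least $1$, and it can tend to $1$ only if $\epsilon Hg(x)\to0$. In regime (D) this forces $\epsilon H\to0$, and then $\epsilon H\log H\to0$. In regime (C) it reads $\epsilon H^2/\sqrt{1+\epsilon H^2}\to0$, so $\epsilon H^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bp}]
Let $R\le r$, and put $Y_e=Q_e-Q_{e+1}+2r$ for $e\ge2$. This decreases only when link $e$ is served, which requires $Y_e>2r$, and then by at most $2r$. So $Y_e\ge0$. Over consecutive slots in which $\{e\}$ is a cluster, link $e$ sends at most the initial value of $Y_e$. The proof of (\ref{jensen}), with the weights of Lemma \ref{capacity}, therefore gives $\sum_{\mathcal M}\bar Y_e\ge H(c\log(1/x)-C)$. For $2\le i\le H/2$ we have $Q_i\ge\sum_{\mathcal M}Y_e-2rH$. Sum over these $i$ and take $x$ small.
\end{proof}

\section{Examples}
\emph{Finitely many rates.} The channel simulated in \cite{KS}, uniform on $\{0,1,2,3\}$, is in regime (D). On a line with this channel and $\epsilon=1/H$, the optimal delay is of order $H\log H$. The Brownian formula gives order $H$, and backpressure needs at least order $H^2\log H$.

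\emph{Rayleigh fading.} Let $R=\log(1+\gamma)\one\{\gamma\ge\gamma_0\}$, where $\gamma$ is exponential and $\gamma_0>0$ is a decoding threshold. This is in regime (C). In any network, take a boundary point of $\mathcal R$ with normal $p\ge0$. A rule with this mean maximises $\langle p,S\rangle$ almost surely. On a cluster of two links with positive weights, it serves the one with the larger $p_eR_e$. The density of $R$ is continuous and positive on a half line, so (\ref{tie}) holds with a constant that depends only on the law, on $\Delta$ and on a bound for the weight ratio. Hence every run on which the entries of the normal are positive and comparable is pooled.

\emph{Symmetric networks.} Suppose the conflict graph is vertex transitive, as for a toroidal grid in which links sharing a node conflict. The rule that maximises total service, with uniform tie breaking, gives every link the largest possible common rate. Let every link have a load $\epsilon$ below that rate. As in Section V, every route is one pooled run. In regime (D), Theorem \ref{network} then gives every flow a delay of at most $C(1/\epsilon+H_f\log^3(2/\epsilon))$. Suppose also that $\pi(\Delta-1)<1$, that all $H_f\ge1/\epsilon$, and that at most half the links start a route. Since $\sum_fH_f\le C|\mathcal E|$, Theorem \ref{network} and Lemma \ref{loglower} show that the least value of $\sum_fD^f$ is of order $\log(1+1/\epsilon)\sum_fH_f$.

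\section{Conclusion}
We have found the order of the least end-to-end mean delay of a half-duplex line with i.i.d.\ fading and outages, uniformly in the load and the number of hops. The heavy traffic term is paid once, and the type of fading decides the cost of each hop. For integer rates this gives the exact range in which the Brownian formula describes the optimum. The same policy gives per-flow guarantees in networks of any size with bounded conflict degree. We have not shown that $\epsilon H^2\to0$ is sufficient in Theorem \ref{brown} for continuous rates. We also do not know whether the factor $\log^2(2/\epsilon)$ in Theorem \ref{network} is ever needed, or whether a distributed policy attains these orders.

\begin{thebibliography}{99}
\bibitem{TE} L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Automat. Control}, vol.~37, 1992.
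\bibitem{StolyarSSC} A.~L. Stolyar, ``MaxWeight scheduling in a generalized switch: State space collapse and workload minimization in heavy traffic,'' \emph{Ann. Appl. Probab.}, vol.~14, 2004.
\bibitem{DaiLin} J.~G. Dai and W.~Lin, ``Asymptotic optimality of maximum pressure policies in stochastic processing networks,'' \emph{Ann. Appl. Probab.}, vol.~18, 2008.
\bibitem{ES} A.~Eryilmaz and R.~Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Systems}, vol.~72, 2012.
\bibitem{KS} Ashok Krishnan K.~S. and V.~Sharma, ``Quality-of-Service in multihop wireless networks: Diffusion approximation,'' arXiv:1810.12209, 2018.
\bibitem{HsuBurke} J.~Hsu and P.~J. Burke, ``Behavior of tandem buffers with geometric input and Markovian output,'' \emph{IEEE Trans. Commun.}, vol.~24, 1976.
\bibitem{JS} S.~Jagabathula and D.~Shah, ``Optimal delay scheduling in networks with arbitrary constraints,'' in \emph{Proc. ACM SIGMETRICS}, 2008.
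\bibitem{HLW} P.-K. Huang, X.~Lin, and C.-C. Wang, ``A low-complexity congestion control and scheduling algorithm for multihop wireless networks with order-optimal per-flow delay,'' \emph{IEEE/ACM Trans. Netw.}, vol.~21, 2013.
\bibitem{ALB} H.~Al-Zubaidy, J.~Liebeherr, and A.~Burchard, ``A network calculus approach for the analysis of multi-hop fading channels,'' arXiv:1207.6630, 2012.
\bibitem{JM} N.~Jones and E.~Modiano, ``Scheduling in multi-hop wireless networks with deadlines,'' arXiv:2604.17493, 2026.
\bibitem{BSS} L.~Bui, R.~Srikant, and A.~L. Stolyar, ``Novel architectures and algorithms for delay reduction in back-pressure scheduling and routing,'' in \emph{Proc. IEEE INFOCOM Mini-Conference}, 2009.
\bibitem{StolyarTandem} A.~L. Stolyar, ``Large number of queues in tandem: Scaling properties under back-pressure algorithm,'' arXiv:1002.3940, 2010.
\bibitem{ZSP} N.~Zlatanov, R.~Schober, and P.~Popovski, ``Buffer-aided relaying with adaptive link selection,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, 2013.
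\bibitem{BG} R.~A. Berry and R.~G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{Neely} M.~J. Neely, ``Optimal energy and delay tradeoffs for multiuser wireless downlinks,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
\bibitem{BW} S.~L. Bell and R.~J. Williams, ``Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: Asymptotic optimality of a threshold policy,'' \emph{Ann. Appl. Probab.}, vol.~11, 2001.
\bibitem{DFGR} R.~Dwivedi, O.~N. Feldheim, O.~Gurel-Gurevich, and A.~Ramdas, ``The power of online thinning in reducing discrepancy,'' arXiv:1608.02895, 2016.
\bibitem{GW} P.~W. Glynn and W.~Whitt, ``Departures from many queues in series,'' \emph{Ann. Appl. Probab.}, vol.~1, 1991.
\bibitem{Hajek} B.~Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol.~14, 1982.
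\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Asmussen} S.~Asmussen, \emph{Applied Probability and Queues}, 2nd~ed. Springer, 2003.
\end{thebibliography}

\appendix
Here we prove Lemma \ref{near}. We work in regime (D), with equal weights and $H\ge H_0$. Very close to capacity, ties near the ends of the line must mostly be broken towards the centre. A relay there can move much service in one direction, but little in the other. We deal with this by letting groups of counters share a reserve.

\subsection{A Rule Close to Capacity}
Let $\log^{-2}H\le\eta\le1/6$. For $j\le H$ put $\vartheta_j=(\eta+(1-2\eta)j/H)^+$. In the cluster $K^j$, use $S^-$ with probability $\vartheta_j$, and $S^+$ otherwise. For $1\le e\le H$,
\begin{align*}
\E S_e=\lambda^*_\infty+\sum_{i\ge0}\vartheta_{e-i}y_i,\quad y_i=\E[(S_i^--S_i^+)\one\{i\in K^0\}].
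\end{align*}
We have $|y_i|\le C\pi^i$, $\sum_iy_i=0$ and $\sum_iiy_i=-\nu$. Also $\vartheta_{e-i}$ is affine in $i$ for $i\le\eta H$. Hence, by Lemma \ref{capacity},
\begin{align*}
\E S_e\ge\lambda^*_\infty+(1-2\eta)\frac\nu H-\frac C{H^2}\ge\lambda^*_H-\frac{C_1\eta}{H}.
\end{align*}
When $\{j,j+1\}$ is a cluster with equal rates, this rule serves link $j$ with probability $\vartheta_j$. We may change that probability to any value in $[0,1]$. As in Section V, use the rule in each cluster with probability $q$, and a rule attaining $\lambda^*_H$ otherwise. Put $\delta_0=q\eta/H$, $\mu=\lambda^*_H-C_1\delta_0$ and $a=cq$, with $c\le1$ small. We obtain cluster rules with $\E S_e\ge\mu+v_{e-1}-v_e$ whenever
\begin{align}
-a(1-\vartheta_j)\le v_j\le a\vartheta_j,\qquad0\le j\le H.\label{allowed}
\end{align}
The simulated links allow $v_0$ and $v_H$ to be nonzero.

\subsection{Counters with a Shared Reserve}
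For a process $Y$ and $\delta'>0$, write $Y^*(t)=\max_{s\le t}[Y(s)-\delta'(t-s)]$.
\begin{lem}\label{reserve}
Let $\zeta_1,\dots,\zeta_n$ be noises of size $\tau$, and let $0<\alpha\le\alpha'\le\tau$. Start from zero, and let
\begin{align*}
X_i(t)=X_i(t-1)+u_i+\zeta_i(t),\quad Z(t)=Z(t-1)+z .
\end{align*}
One can choose $(u,z)$ from the past so that $Z\ge0$, and so that in every slot either $z=\alpha'$ and $|u_i|\le\alpha'+2\alpha$, or $-\alpha\le z\le0$ and $u=0$. Moreover, with $M=\log(18n\alpha'/\alpha)$ and $M'=\log(1+\alpha'/\delta')$,
\begin{align*}
\E|X_i|^*(t)\le C\tau\Big(\frac M\alpha+\frac{M'}{\alpha'}\Big),\quad\E Z^*(t)\le C\tau\frac{M+M'}{\alpha}.
\end{align*}
\end{lem}
\begin{proof}
We first note a general bound. Suppose $V\ge e^{\beta Y}/2$, $V(0)\le K$, and $\E[V(t+1)|\F_t]\le(1-\gamma)V(t)+\gamma K$ with $0<\gamma<1$. Then $\E V(t)\le K$. By the maximal inequality for nonnegative supermartingales, $V$ exceeds $y$ at one of $k$ consecutive times with probability at most $K(1+\gamma(k-1))/y$. Cut the past into windows of $k=\lceil1/(\beta\delta')\rceil$ times and sum over the windows. This gives $\Prob[Y^*(t)>y]\le4K(1+\gamma/(\beta\delta'))e^{-\beta y}$, and so
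\begin{align}
\E Y^*(t)\le\beta^{-1}\big(C+\log K+\log(1+\gamma/(\beta\delta'))\big).\label{sup}
\end{align}

Now let $c_2=\min(c_0,1/(2C_0),1/3)$, and put
\begin{align*}
\beta=\frac{c_2\alpha}{\tau},\quad\beta'=\frac{c_2\alpha'}{\tau},\quad r=\alpha'+2\alpha,\quad x_0=\frac M\beta .
\end{align*}
Then $\beta r\le\beta'r\le1$. By (\ref{noise}), adding the noise multiplies the mean of $\cosh\beta X_i$ by at most $e^{\beta\alpha/2}$, and that of $\cosh\beta'X_i$ by at most $e^{\beta'\alpha'/2}$.

There is an \emph{alarm} if $\max_i|X_i|>x_0$. In an alarm, take $z=\alpha'$ and move each $X_i$ towards zero by $\min(r,|X_i|)$. Otherwise take $u=0$ and $z=-\min(Z,\alpha)$. We use the inequality
\begin{align*}
\cosh((y-s)^+)\le e^{-s}\cosh y+s,\qquad y,s\ge0 .
\end{align*}

Let $\Sigma=\sum_i\cosh\beta X_i$ and $V=e^{\beta Z}\Sigma$. In an alarm, $\Sigma\ge9n\alpha'/\alpha$. So after the push $\Sigma$ is at most
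\begin{align*}
e^{-\beta r}\Sigma+n\beta r\le e^{-\beta r}(1+\beta\alpha)\Sigma\le e^{-\beta(\alpha'+\alpha)}\Sigma .
\end{align*}
Thus the next value of $V$ has conditional mean at most $e^{-\beta\alpha/2}V$. The same is true without an alarm if $Z\ge\alpha$. In the remaining case $V\le3ne^M$, and the conditional mean is at most $e^{\beta\alpha/2}V$. So (\ref{sup}) applies to $Z$, with $\gamma=1-e^{-\beta\alpha/2}$ and $K=9ne^M$.

For $X_i$, take $V=\cosh\beta'X_i$. If $|X_i|>x_0$, there is an alarm and $V\ge9\alpha'/\alpha$. The same computation then gives the factor $e^{-\beta'\alpha'/2}$. Otherwise $V\le e^{\beta'x_0}$, and the factor is at most $e^{\beta'\alpha'/2}$. So (\ref{sup}) applies to $|X_i|$, with $\beta'$ in place of $\beta$, $\gamma=1-e^{-\beta'\alpha'/2}$ and $K=3e^{\beta'x_0}$.
\end{proof}

\subsection{Proof of Lemma \ref{near}}
Choose
\begin{align*}
\delta_0=\frac{\delta}{C_1+6},\quad\eta=\max(\delta_0H,\log^{-2}H),\quad q=\frac{\delta_0H}{\eta}.
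\end{align*}
Then $\mu-\delta_0-\lambda\ge\epsilon-\delta$. Use the blocks of Lemma \ref{sync} for a single run, with $\tau_\ell=\ell^{-1/2}$ and $w_\ell=c\ell^{-1/4}$. Put $\gamma_j=\min(\vartheta_j,1-\vartheta_j)\ge\eta$ for $0\le j\le H$.

\emph{Levels $\ell>\sqrt H$.} Use the counters of Lemma \ref{counter}, with speed $a\eta w_\ell/(2\ell)$ and with $\delta_0w_\ell$ in place of $\delta$. Their total current is at most $a\eta/2$ in modulus, which is within half of the range (\ref{allowed}). Their shares of $\delta_0$ add up to at most $\delta_0/2$. As in (\ref{levels}), their contribution to the backlog is at most
\begin{align*}
CH+\frac{CH}{a\eta}H^{-1/8}\log H\le\frac{CH}{a}.
\end{align*}

\emph{Levels $\ell\le\sqrt H$.} Let $L=\lceil\log H\rceil$. For each such level, cut the route into intervals $G$ with $L\ell\le|G|\le3L\ell$, without cutting a block of that level. Each $G$ holds at most $6L$ such blocks, and we ignore those that hold none. For $0\le j\le H$ put
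\begin{align*}
\phi_G(j)=(\ell-\operatorname{dist}(j,G))^+ .
\end{align*}
Each $j$ lies in the support of at most three of these functions per level. A support has length at most $5L\sqrt H\le\eta H$. So, if $\gamma_G$ is the minimum of $\gamma_j$ on it, then $\gamma_j\le2\gamma_G$ there. Apply Lemma \ref{reserve} to the blocks of $G$, with
\begin{align*}
\alpha'=\frac{aw_\ell}{72\ell},\qquad\alpha=\gamma_G\alpha',\qquad\delta'=\frac{\delta_0}{8H}.
\end{align*}
Let $s_G=-1$ if $\min G\le H/2$, and $s_G=1$ otherwise. The current $v^G$ of the group is the sum of the terms (\ref{current}) of its blocks, plus $s_G\phi_Gz_G$.

\emph{Feasibility.} The block terms are supported on $G$, where $\phi_G=\ell$, and are at most $\ell\max_B|u_B|$ in modulus. By Lemma \ref{reserve},
\begin{align*}
-2\ell\alpha\le s_Gv_j^G\le4\ell\alpha' .
\end{align*}
Add these over all groups and levels $\ell\le\sqrt H$. For $j<H/3$ only groups with $s_G=-1$ contribute, and the sum lies in $[-a/6,a\gamma_j/2]$. For $j>2H/3$ it lies in $[-a\gamma_j/2,a/6]$. For the other $j$ it lies in $[-a/6,a/6]$, and there $\gamma_j\ge1/3$. In each case it is within half of the range (\ref{allowed}). The total current is therefore allowed.

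\emph{The backlog.} Inequality (\ref{service}) holds with no loss terms at the levels $\ell\le\sqrt H$, and with the additional terms
\begin{align*}
s_G\big(\phi_G(e-1)-\phi_G(e)\big)\big(Z_G(t)-Z_G(t-1)\big).
\end{align*}
The coefficient here is $1$ on one interval of links, $-1$ on another, and zero elsewhere. So each of the processes $Y=|X_B|$ and $Y=Z_G$ at these levels contributes to a path in (\ref{lpp}) at most
\begin{align*}
2\max_{s_0\le s\le t}Y(s)\le2Y^*(t)+2\delta'(t-s_0).
\end{align*}
There are at most $2H$ such processes, so the last terms use the other half of $\delta_0$.

In Lemma \ref{reserve} we have $M\le C\log\log H$, $M'\le C\log H$ and $\tau_\ell/\alpha'\le C\ell^{3/4}/a$. The mean contribution of a group and its blocks is thus at most
\begin{align*}
&\frac{C\ell^{3/4}L}{a}\Big(\log H+\frac{\log\log H}{\gamma_G}\Big)\\
&\qquad\le\frac{C}{a\ell^{1/4}}\sum_{j\in G}\Big(\log H+\frac{\log\log H}{\gamma_j}\Big).
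\end{align*}
Now $\sum_j1/\gamma_j\le CH\log(1/\eta)\le CH\log\log H$. So all groups and levels together contribute at most
\begin{align*}
\frac{CH\log H}{q}\le CH\log H+\frac{C}{\delta\log H}.
\end{align*}
Finally, $\E\bar\xi(t)^2\le C/H$ by Lemma \ref{noiselem}. Adding the bound (\ref{lindley}), with $\delta_0$ in place of $\delta$, completes the proof. \hfill$\square$

\end{document}
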